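# Superexponential Solution Paths for Clustered Lasso and OSCAR

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact path algorithms for clustered Lasso and OSCAR spend polynomial time at each breakpoint, so their cost is governed by the number of breakpoints. For Lasso with $p$ features this number is below $3^p$. This paper shows that no bound of the form $C^p$ holds for either pairwise penalty. For all large $p$, we construct a full-rank design on which two features are fused and split again at least $(\log\log p)^{p/400}$ times. The penalties are the ordinary ones, with the same weight on every pair, and only the data are chosen. Superexponential growth is also proved for SLOPE with the Benjamini–Hochberg weights. The proofs build many solutions of the subgradient conditions and then fit one regression problem through all of them.

## 1 Introduction

Pairwise penalties let a regression method find groups of features with a common effect when no groups are given in advance. For a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, clustered Lasso [13] solves

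$$\min_\beta\ \frac12\|y-X\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_{j<k}|\beta_j-\beta_k|,\tag{1}$$

and OSCAR [3] solves

$$\min_\beta\ \frac12\|y-X\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}.\tag{2}$$

When $X$ has rank $p$, both solutions are continuous and piecewise linear along a ray $[\lambda_1,\lambda_2]=\eta[\bar\lambda_1,\bar\lambda_2]$ [15].

Takahashi and Nomura [14] used the symmetry of these penalties to follow the exact path in $\mathcal O(np)$ time per event, the same order as a step of the Lasso homotopy. Exact path algorithms were later given for SLOPE [11, 4]. The analysis in [14] leaves the number of events unbounded. For Lasso, Mairal and Yu [10] proved that the maximum number of linear segments is $(3^p+1)/2$. Exponential paths are also known for support vector machines [6], through the deformed cubes studied in [1]. For (1) with $X=I_p$ and $\lambda_1=0$, groups only merge [8]. For general designs, counting signed ordered partitions gives the upper bound $2^{\mathcal O(p\log p)}$. It is therefore natural to ask whether symmetry also reduces the number of events to the Lasso order $2^{\mathcal O(p)}$.

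In this article, we show that it does not. To our knowledge, these are the first superexponential lower bounds for (1) and (2). Like the constructions in [1, 6, 10], ours uses widely separated scales. The difficulty is that the penalty cannot supply them. Zonotopes with large planar sections are known when the generators may be chosen freely [12], but here all pairs carry the same weight. A feature can take many positions at a given scale only if many other features mark those positions. Our main step is to reuse the marking features at many scales.

## 2 Solution path of clustered Lasso

In this section, we state the lower bound for (1) and the two propositions behind it. We write $[k]=\{1,\dots,k\}$, and $\mathfrak S_k\subset\mathbb R^k$ for the set of rearrangements of $(1,\dots,k)$.

### 2.1 Crossings

A path $\beta(t)$ has *$N$ crossings* if some difference $\beta_i-\beta_j$ is nonzero and alternates in sign at parameter values $t_0<\dots<t_N$. A continuous piecewise linear path with $N$ crossings has at least $N$ segments, because the slope of that difference must alternate too.

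**Theorem 1.** *For all sufficiently large $p$ and all $\bar\lambda_1\ge0$, $\bar\lambda_2>0$, there exist an invertible $X\in\mathbb R^{p\times p}$ and $y\in\mathbb R^p$ such that the solution path of (1) has at least*
$$(\log\log p)^{p/400}$$
*crossings.*

For a nondecreasing $w\in\mathbb R^m$, let $J_w(\beta)=\sum_iw_i\beta_{(i)}$, where $\beta_{(1)}\le\dots\le\beta_{(m)}$. This function is convex. On the positive orthant, the penalty in (1) is $\eta J_w$ with $w_i=\bar\lambda_1+\bar\lambda_2(2i-p-1)$. We work with the auxiliary problem

$$\min_\beta\ \frac12\beta^\top G\beta-(b+tc)^\top\beta+J_w(\beta),\qquad t\in\mathbb R,\tag{3}$$

where $G$ is symmetric positive definite. We say that $w$ *admits* $N$ crossings if the path of (3) has $N$ crossings for some $G,b,c$. Appendix C converts such a path into a regression path.

### 2.2 Optimality condition

Let $J=J_{(1,\dots,m)}$. Its subdifferential $\partial J(\beta)$ is the convex hull of the rank vectors of $\beta$, with ties broken in all possible ways.

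A *system* on $m$ coordinates is a finite set $\mathcal S$ of *states*, together with a point $\beta\in\mathbb R^m$ and a subgradient $u\in\partial J(\beta)$ for each state. We consider ordered pairs of states throughout. Unprimed quantities are evaluated at the first state, and primed quantities at the second. The *kernel* of a system is $\beta^\top u'$. We write $\equiv$ for equality up to a function of the first state plus a function of the second.

The optimality condition of (3) is $u=b+tc-G\beta$. Points on one path therefore satisfy
$$\beta^\top u'\equiv(c^\top\beta)\,t'-\beta^\top G\beta'.$$
We construct a large system first and recover $G$ from its kernel afterwards.

For an integer $d\ge27$, put
$$D=33d,\quad M=D^{4d},\quad \rho=M^5,\quad v=(D,D^2,\dots,D^d)^\top,\quad \Gamma=vv^\top-\tfrac12\operatorname{diag}(v_1^2,\dots,v_d^2).$$
A system is *graded* with $L$ *levels* if it has the following three properties.

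- There are maps $\sigma_1,\dots,\sigma_L:\mathcal S\to\mathfrak S_d$ that together determine the state.
- There are *scales* $A_1,\dots,A_L>0$, any two of which differ by a factor of at least $\rho$.
- For some maps $\xi_\ell,\zeta_\ell:\mathcal S\to[-\frac14,\frac14]^d$,

$$\beta^\top u'\equiv\sum_{\ell=1}^LA_\ell\left(\sigma_\ell^\top\Gamma\sigma_\ell'+\sigma_\ell^\top\xi_\ell'+\zeta_\ell^\top\sigma_\ell'\right).\tag{4}$$

**Proposition 1.** *Given a graded system on $m$ coordinates with $L$ levels, let $q=m+3dL$. Then $(1,\dots,q)$ admits at least $(|\mathcal S|-1)/q^2$ crossings.*

The proof is in Appendix A.

### 2.3 Reuse of features

A level can take $d!$ values, but costs only $3d$ further coordinates in Proposition 1. It remains to produce the kernel (4) with $\mathcal O(d)$ coordinates per level.

**Proposition 2.** *There is a threshold $m_0(d)$ with $\log\log m_0(d)=\mathcal O(d^2\log d)$ such that the following holds. For every $m\ge m_0(d)$, there is a graded system with at most $17m$ coordinates, at most $m/(4d)$ levels and at least $(d/27)^{m/8}$ states.*

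The proof in Appendix B reuses coordinates in three ways. First, a single set of $4d^2$ coordinates supplies $d$ levels, one for each row of a Latin square. Second, the unwanted terms between those levels are cancelled by fused groups, whose cost is shared by one copy of every Latin square. Third, the large groups that serve only to space out the ranks are replaced by smaller versions of the whole construction.

## 3 Solution paths of OSCAR and SLOPE

In this section, we apply the same propositions to penalties on absolute values. On the positive orthant, the penalty in (2) is $\eta J_w$ with $w_i=\bar\lambda_1+\bar\lambda_2(i-1)$. These weights again form an arithmetic progression.

**Theorem 2.** *Theorem 1 also holds with (2) in place of (1).*

SLOPE [2] has the penalty $\eta J_w(|\beta_1|,\dots,|\beta_p|)$, where $0\le w_1\le\dots\le w_p$. For superexponential growth, the weights need only be close to arithmetic locally.

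**Theorem 3.** *Let SLOPE weights be given for each $p$, and fix $\kappa>0$. Suppose that on some interval of at least $\kappa p$ indices the gaps $w_{i+1}-w_i$ are positive, and that the ratios of consecutive gaps there tend to $1$ uniformly as $p\to\infty$. Then, for every $C>1$ and all sufficiently large $p$, there exist an invertible $X\in\mathbb R^{p\times p}$ and $y\in\mathbb R^p$ whose SLOPE path has more than $C^p$ crossings.*

The hypothesis holds on the middle third of the indices for the Benjamini–Hochberg weights $w_i=\Phi^{-1}(1-\alpha(p-i+1)/(2p))$ with fixed $\alpha\in(0,1)$. It also holds for the quasi-spherical weights $w_i=\sqrt{p-i+1}-\sqrt{p-i}$ of [11]. Theorems 1–3 are proved in Appendix C.

## 4 Path algorithms and complexity

The algorithms of [14] run in $\mathcal O(np^2+(T_{\rm fuse}+T_{\rm split})np+T_{\rm switch}n)$ time, where the three counts refer to fusing, splitting and switching events. Every breakpoint requires a fusing or splitting event. Crossings are finitely many strict inequalities, and the solution at a fixed $\eta$ is continuous in full-rank data. Theorems 1 and 2 therefore give the following.

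**Corollary 1.** *For both (1) and (2), with $\bar\lambda_2>0$ and $p$ large, there is a nonempty open set of data $(X,y)$ on which*
$$T_{\rm fuse}+T_{\rm split}\ge(\log\log p)^{p/400}-1.$$

The bound concerns the path itself, so it applies to every algorithm that lists the breakpoints. It holds however small $\bar\lambda_2/\bar\lambda_1>0$ is, whereas $\bar\lambda_2=0$ gives at most $(3^p+1)/2$ segments.

It also rules out a reduction to Lasso of linear size. Suppose a linear map carries a full-rank Lasso path with $q$ features onto our path, up to a monotone change of parameter. Then $3^q\ge(\log\log p)^{p/400}$, so $q=\Omega(p\log\log\log p)$. Goemans [7] showed that the permutahedron $\partial J(0)$ has no extended formulation of linear size. Here an obstruction of that kind appears along a single path.

## 5 Conclusion

We proved that the exact paths of clustered Lasso, OSCAR and SLOPE with standard weights can be longer than any exponential in the number of features. Symmetry makes each event cheap, but does not reduce the number of events to the Lasso order. We have not determined the exact growth rate, which for (1) and (2) lies between $(\log\log p)^{\Omega(p)}$ and $p^{\mathcal O(p)}$.

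## 6 Broader Impact

These results limit the worst-case guarantees available for exact tuning of feature clustering. Our designs are extremely ill-conditioned, and the bounds take effect only for very large $p$. They should not be read as predictions for ordinary data. For Lasso, a small random perturbation of the design already gives paths of polynomial size with high probability [9].

## Appendix A. Proof of Proposition 1

Two systems with the same states can be *stacked* by adding a large constant to all coordinates of the second. Its subgradient entries then increase by a constant, so the kernels add modulo $\equiv$.

We use two elementary systems. Let $\pi:\mathcal S\to\mathfrak S_k$ and $\delta:\mathcal S\to[-\frac12,\frac12]^k$ be arbitrary maps.

**Fused comb.** Fix *knots* $z_1<\dots<z_k$. Take $k$ constant coordinates at the knots and $k$ moving coordinates $z_{\pi_1},\dots,z_{\pi_k}$. The $i$-th moving coordinate shares the ranks $2\pi_i-1$ and $2\pi_i$ with a constant coordinate. Give it the subgradient entry $2\pi_i-\frac12+\delta_i$, and give its partner $2\pi_i-\frac12-\delta_i$. Then
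$$\beta^\top u'\equiv\sum_iz_{\pi_i}(2\pi_i'+\delta_i').\tag{5}$$

**Split comb.** For $A>0$, take $\beta=A(\pi+\delta)$ and $u=\pi$. The kernel is $A(\pi+\delta)^\top\pi'$.

*Proof of Proposition 1.* Define
$$\tau=\sum_\ell\sqrt{A_\ell}\,v^\top\sigma_\ell,\qquad \chi_\ell=v\sum_{j:\,A_j<A_\ell}\sqrt{A_j/A_\ell}\;v^\top\sigma_j.$$
Separation of the scales gives $\|\chi_\ell\|_\infty\le2M^2/\sqrt\rho\le\frac14$.

For each level, stack two combs with $\pi=\sigma_\ell$. One is a fused comb with knots $A_\ell,2A_\ell,\dots,dA_\ell$ and $\delta=\chi_\ell-\xi_\ell$. The other is a split comb with $A=A_\ell$ and $\delta=\chi_\ell-\zeta_\ell$. The enlarged system has $q$ coordinates, and
$$\begin{aligned}\beta^\top u'&\equiv\sum_\ell A_\ell\left(\sigma_\ell^\top(\Gamma+3I)\sigma_\ell'+\sigma_\ell^\top\chi_\ell'+\chi_\ell^\top\sigma_\ell'\right)\\&=\tau\tau'-\sum_{\ell,k}A_\ell\left(\tfrac12v_k^2-3\right)\sigma_{\ell k}\sigma_{\ell k}'.\end{aligned}$$

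Call the moving coordinates of these fused combs *marked*. They equal $A_\ell\sigma_{\ell k}$ plus a constant depending on $\ell$. Hence there are a vector $c$ and a diagonal matrix $Q\succeq0$, positive at the marked coordinates, such that
$$\beta^\top(u'+Q\beta'-\tau'c)\equiv0.\tag{6}$$

Let $\Pi$ project onto the orthogonal complement of all differences $\beta-\beta'$. Then $\Pi\beta=b_1$ is independent of the state. By (6), differences of the vectors $u+Q\beta-\tau c$ lie in the range of $\Pi$. Thus
$$u+Q\beta-\tau c=b_0+r,$$
where $b_0$ is independent of the state and $\Pi r=r$.

In (3), take $G=Q+\epsilon I+\Pi/\epsilon$ and $b=b_0+b_1/\epsilon$. Fix a state, and let $\beta+\Delta$ be the solution at $t=\tau$, with subgradient $\hat u$. Its optimality condition gives
$$G\Delta+\hat u-u=-r-\epsilon\beta.$$
Since $\Delta^\top(\hat u-u)\ge0$, we obtain
$$\Delta^\top Q\Delta+\epsilon\|\Delta\|^2+\epsilon^{-1}\|\Pi\Delta\|^2\le\|r\|\|\Pi\Delta\|+\epsilon\|\beta\|\|\Delta\|.$$
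It follows that $\Delta^\top Q\Delta\le\epsilon(\|r\|^2+\|\beta\|^2)/4$.

There are finitely many states. So for small $\epsilon$, in every state, the marked coordinates of level $\ell$ in the solution at $t=\tau$ are strictly ordered as $\sigma_\ell$. In particular, distinct states have distinct values of $\tau$. List the states by increasing $\tau$. Between consecutive states, some pair of marked coordinates of one level reverses its order. There are fewer than $q^2$ pairs, so one pair reverses at least $(|\mathcal S|-1)/q^2$ times. ∎

## Appendix B. Proof of Proposition 2

### B.1 Polynomials of a Latin square

Let $\sigma$ be a Latin square of order $d$, with rows $\sigma_1,\dots,\sigma_d\in\mathfrak S_d$. In this subsection the states are the Latin squares. Let $\mathcal I=[d]\times\{+,-\}\times[2d]$, and put $o(j)=\lceil i/2\rceil$ for $j=(k,\pm,i)\in\mathcal I$.

**Lemma 1.** *There are vectors $s_e,f_e\in\mathbb R^{\mathcal I}$, $e\in[d]$, depending only on the first $e$ rows, with the following properties.*

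*(a) We have $s_{ej}\in\{0,\dots,M-1\}$ and $|f_{ej}|\le M$. In each square, every $j$ has an exit row $e_0$. For $e<e_0$ we have $s_{ej}>0$ and $f_{ej}=0$. For $e\ge e_0$ we have $s_{ej}=0$. Moreover, $f_{e_0j}\ge1/M$.*

*(b) For $e\ne g$,*
$$f_e^\top s_g'\equiv\sum_{j:\ e\le o(j)\le g}\phi_{ej}\psi_{gj}',$$
*where $|\phi_{ej}|,|\psi_{gj}|\le M$, and $\phi_{ej}$ depends only on the first $e$ rows.*

*(c) For some functions $\bar\xi_e,\bar\zeta_e$ with values in $[-M,M]^d$,*
$$-f_e^\top s_e'\equiv\sigma_e^\top\Gamma\sigma_e'+\sum_{g<e}\left(\sigma_g^\top\bar\xi_e'+\bar\zeta_e^\top\sigma_g'\right).$$

*Proof.* Fix a column $k$, and put $z_{2e-1}=2\sigma_{ek}-1$ and $z_{2e}=2\sigma_{ek}$. These nodes enumerate $[2d]$. As in Gale's description of cyclic polytopes [5], the polynomial
$$P_e(z)=\prod_{i\le2e}(z-z_i)$$
is nonnegative on the integers, because its roots come in adjacent pairs. Set $P_0=1$.

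We use the divided difference
$$[z_1,\dots,z_i]P=\sum_{a\le i}\frac{P(z_a)}{\prod_{b\le i,\,b\ne a}(z_a-z_b)}.$$
It annihilates degrees below $i-1$, maps $z^{i-1}$ to $1$, and maps $z^i$ to $z_1+\dots+z_i$.

For row $e$, put
$$\omega=\frac2{v_k}\sum_{i<k}v_i\sigma_{ei}\in\left[0,\tfrac1{16}\right],\qquad\alpha_\pm=\tfrac12\pm\tfrac14+2\omega\in\left[\tfrac14,\tfrac78\right].$$
Define polynomials and linear functionals by
$$U_e^\pm=v_k(1\mp8\omega)P_e,\qquad\mathcal D_e^\pm=\frac{v_k}{32}\left([z_1,\dots,z_{2e-1}]+\alpha_\pm[z_1,\dots,z_{2e}]\right).$$
For $j=(k,\pm,i)$, let $s_{ej}=U_e^\pm(i)$, and let $f_{ej}$ be the coefficient of $P(i)$ in $\mathcal D_e^\pm P$. Thus $f_e^\top s_g'=\sum_{k,\pm}\mathcal D_e^\pm(U_g^\pm)'$.

(a) Since $v_k\omega$ is an integer, $s_{ej}$ is an integer between $0$ and $\frac32D^d(2d)^{2d}<M$. The exit row is the row whose pair of nodes contains $i$. As $z_{2e}-z_{2e-1}=1$, the recurrence for divided differences gives
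$$\mathcal D_e^\pm=\frac{v_k}{32}\left((1-\alpha_\pm)[z_1,\dots,z_{2e-1}]+\alpha_\pm[z_1,\dots,z_{2e-2},z_{2e}]\right).$$
All its coefficients are at most $v_k/32$ in absolute value, and they vanish at later nodes. At either new node $i$, the coefficient is at least $v_k/(256P_{e-1}(i))\ge1/M$.

(b) For $j=(k,\pm,i)$, let $\phi_{ej}=\mathcal D_e^\pm z^i$, and let $\psi_{gj}$ be the coefficient of $z^i$ in $U_g^\pm$. Both are at most $2dD^d(2d+1)^{2d}\le M$ in absolute value. Expand $(U_g^\pm)'$ in monomials. For $i\le2e-2$, the value $\mathcal D_e^\pm z^i$ does not depend on the square, so these terms are $\equiv0$. The remaining degrees satisfy $2e-1\le i\le2g$, which is the condition $e\le o(j)\le g$.

(c) Put $T_0=\sum_{g<e}\sigma_{gk}$ and $T=T_0+\sigma_{ek}$. The first $2e$ nodes sum to $4T-e$, and the first $2e-1$ sum to $4T_0+2\sigma_{ek}-e$. Since $P_e'=z^{2e}-(4T'-e)z^{2e-1}+\cdots$, where the prime again denotes the second state,
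$$[z_1,\dots,z_{2e}]P_e'=4(T-T'),\qquad[z_1,\dots,z_{2e-1}]P_e'\equiv-8(2T_0+\sigma_{ek})T'.$$
Also, $\sum_\pm(1\mp8\omega')=2$ and $\sum_\pm\alpha_\pm(1\mp8\omega')=1+4\omega-4\omega'$. Hence
$$\begin{aligned}-\sum_\pm\mathcal D_e^\pm(U_e^\pm)'&\equiv\frac{v_k^2}2\left((2T_0+\sigma_{ek}+\omega)T'+T\omega'\right)\\&=\frac{v_k^2}2\left(\sigma_{ek}\sigma_{ek}'+\omega\sigma_{ek}'+\sigma_{ek}\omega'\right)+\frac{v_k^2}2\left(T_0(2T'+\omega')+(\sigma_{ek}+\omega)T_0'\right).\end{aligned}$$
Summed over $k$, the first part is $\sigma_e^\top\Gamma\sigma_e'$. The second has the stated form, with $\bar\xi_{ek}=v_k^2(2T+\omega)/2$ and $\bar\zeta_{ek}=v_k^2(\sigma_{ek}+\omega)/2$. ∎

### B.2 One layer of the construction

Let $K$ be the number of Latin squares of order $d$. We use the bound $K\ge(d!)^{2d}/d^{d^2}$ [16, Chapter 17], which gives
$$(d/9)^{d^2}\le K\le d^{d^2}.$$
Put
$$\Theta=KM^3\rho^K,\qquad\Lambda=(M\Theta)^d,\qquad R=4d^2K\Lambda.$$
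A *run* is a set of coordinates with a common value that no other coordinate takes, where both the value and the occupied ranks are the same in all states. A run contributes $\equiv0$ to the kernel.

**Lemma 2.** *For each $m\ge R$, there is an integer $\nu$ with $M^{-d}(m-R)\le4d^2\nu\le m$, and a graded system with $d\nu$ levels and at least $(K/3)^\nu$ states. It consists of a core of $m$ coordinates, with $64d^2\nu$ coordinates stacked above it. Of the core coordinates, $m-4d^2\nu$ form at most $\Lambda+1$ runs.*

*Proof.*

**States and scales.** Let $\mu=\lfloor m/R\rfloor$. For each *label* $r\in\{0,\dots,\Theta-1\}^d$, take $\mu$ *batches*. A batch consists of $K$ *copies*, indexed by $\gamma\in[K]$. Each copy has $4d^2$ coordinates, called *probes* and indexed by $\mathcal I$. The number of copies is $\nu=\mu\Theta^dK$, so $4d^2\nu=M^{-d}\mu R$.

A state chooses, for each batch, a bijection $\gamma\mapsto\sigma^\gamma$ from its copies to the Latin squares. There are $(K!)^{\nu/K}\ge(K/3)^\nu$ states.

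Put $W_e=4d^2K\mu(M\Theta)^{d-e}$. Choose
$$0<h_d\ll a_d\ll h_{d-1}\ll a_{d-1}\ll\dots\ll h_1\ll a_1,\tag{7}$$
with every successive ratio sufficiently large in terms of $d$ and $m$. For each $e$, number the batches $1,2,\dots$ in lexicographic order of $(r_e,\dots,r_d)$, breaking ties arbitrarily. If batch $B$ has number $i$, set
$$a_{Be}=a_e\rho^{Ki},\qquad A_{Be}=a_{Be}\Theta W_e.$$
The levels are the triples $(B,\gamma,e)$. Such a level has the permutation $\sigma_e^\gamma$ and the scale $\rho^\gamma A_{Be}$. These permutations determine the state, and any two scales differ by a factor of at least $\rho$.

**Order of the probes.** Give probe $j$ of copy $\gamma$ in batch $B$ the *address* $x$ and value $\beta_j$ defined by
$$x_e=r_e-\Theta s_{ej},\qquad\beta_j=\sum_e\left(\rho^\gamma a_{Be}f_{ej}+h_ex_e\right),\tag{8}$$
where $s_e,f_e$ are evaluated at $\sigma^\gamma$. Before the exit row, $x_e<0$. From the exit row onward, $x_e=r_e\ge0$.

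We claim that if two probes have addresses $x<\tilde x$ in lexicographic order, then the first has the smaller value, even if they are taken in different states. Let $e$ be the first index at which the addresses differ or either is nonnegative. The terms of (8) before $e$ agree, and $x_e\le\tilde x_e$.

- If $x_e<0$, then $x_e<\tilde x_e$. The first probe has $f_{ej}=0$, and the corresponding entry of the second is nonnegative. So the $e$-th term increases by at least $h_e$.
- If $x_e\ge0$, both probes exit at $e$. The remaining address entries are label entries, so the second batch has the larger number for row $e$. Its multiplier $\rho^\gamma a_{Be}$ is at least $\rho$ times that of the first. So the $e$-th term increases by at least $a_e(\rho/M-M)\ge h_e$.

By (7), all later terms are negligible compared with $h_e$. This proves the claim.

**Ranks.** Each $x_e$ ranges over $M\Theta$ consecutive integers, so there are $\Lambda$ possible addresses. An address determines the label, and is therefore held by at most $W_d$ probes. The number of probes holding it is independent of the state, because each batch uses every square once.

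Divide the first $\Lambda W_d=\mu R$ ranks into cells of length $W_d$, one for each address in lexicographic order. Reserve the lowest ranks of each cell for the probes with that address. The unreserved ranks in $[m]$ form at most $\Lambda+1$ maximal intervals. Fill each interval with a run. By the claim, its value can be chosen above all earlier probes and below all later probes, in all states at once.

This defines the core. Let $u$ be a rank vector for it. Each probe satisfies
$$u_j=\text{const}-\sum_e\Theta W_es_{ej}+\theta_j,\qquad0\le\theta_j\le W_d.$$
Modulo $\equiv$, copy $\gamma$ of batch $B$ therefore contributes
$$-\rho^\gamma\sum_{e,g}a_{Be}\Theta W_g\,f_e^\top s_g'+\sum_j\Big(\sum_ea_{Be}f_{ej}\Big)\rho^\gamma\theta_j'-\sum_j\Big(\sum_eh_e\Theta s_{ej}\Big)u_j'\tag{9}$$
to the kernel.

By Lemma 1(c), the terms with $e=g$ in the first sum give the required $\Gamma$-terms in (4). They also contribute to $\xi$ and $\zeta$ at each level $(B,\gamma,g)$. By (7), the entries of these contributions are bounded by
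$$M\sum_{e>g}A_{Be}/A_{Bg}\le\tfrac18.\tag{10}$$

**Unwanted terms.** Put $\kappa=2M\rho^K/\Theta=2/(KM^2)$, and fix a batch $B$. Call an expression *small* if it has the form
$$\sum_\gamma F(\sigma^\gamma)Y_\gamma',\qquad F=\sum_eF_e,\quad|F_e|\le\kappa A_{Be},\quad|Y_\gamma|\le1.$$
Here $F_e$ depends only on the first $e$ rows of the square, while $Y_\gamma$ may be any function of the state.

The rest of (9), summed over $\gamma$, is a sum of $16d^2$ small expressions modulo $\equiv$. To see this, we list four products for each $j\in\mathcal I$. In each, we divide the second factor by its bound and multiply the first factor by the same amount.

- In Lemma 1(b), the pairs $e\ne g$ associated with $j$ split into the sets $\{e\le o(j)<g\}$ and $\{e<o(j)=g\}$. Each set gives a possibly zero product
$$\Big(\sum_ea_{Be}\phi_{ej}\Big)\Big(-\rho^\gamma\sum_g\Theta W_g\psi_{gj}'\Big),$$
in which every $g$ exceeds every $e$. Since $M\Theta W_g=W_{g-1}$, the second factor is bounded by $2\rho^KW_e$ for every $e$ that occurs. The product is small because $2a_{Be}M\rho^KW_e=\kappa A_{Be}$.
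- The product containing $\theta_j'$ is small because $a_{Be}M\rho^KW_d\le\kappa A_{Be}$.
- The product containing $u_j'$ is small because $h_e\Theta Mm\le\kappa A_{Be}$ by (7).

**Cancellation.** The integer $v^\top\sigma_e$ determines $\sigma_e$, since $D>d$. Order the Latin squares lexicographically by $(v^\top\sigma_1,\dots,v^\top\sigma_d)$. Let $\pi_\gamma$ be the position of $\sigma^\gamma$ in this order, so that $\pi\in\mathfrak S_K$. Define
$$H(\sigma)=3\kappa\sum_eA_{Be}\,v^\top\sigma_e.$$

For any small expression, both $H+F$ and $H-F$ are strictly increasing in this order. Indeed, suppose two squares first differ in row $e$. The earlier terms agree, the $e$-th term increases by at least $(3\kappa-2\kappa)A_{Be}$, and the later terms are negligible by (7).

We may therefore stack two fused combs with permutation $\pi$. The first has the values of $H+F$ as knots and $\delta=-Y/2$. The second has the values of $H-F$ as knots and $\delta=Y/2$. By (5), together they add
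$$\sum_\gamma\left(4H(\sigma^\gamma)\pi_\gamma'-F(\sigma^\gamma)Y_\gamma'\right)$$
to the kernel. This cancels the small expression using $4K$ coordinates.

Doing so for all $16d^2$ expressions uses $64d^2$ coordinates per copy. The terms containing $H$ add the vector $192d^2\kappa\rho^{-\gamma}\pi_\gamma v$ to $\xi$ at level $(B,\gamma,e)$. Its entries are at most $384d^2D^d/M^2\le\frac18$. Together with (10), this gives (4). ∎

### B.3 Reuse of the runs

*Proof of Proposition 2.* A run of length $\tilde m\ge R$ in a graded system can be replaced as follows. Take the system of Lemma 2 for $\tilde m$, and multiply its coordinates by a small $\epsilon>0$. Put its core, shifted by the value of the run, in place of the run. Stack its other coordinates above the whole system, and take the product of the two state sets.

For small $\epsilon$, the retained coordinates keep their subgradient entries, and those of the inserted system are shifted by constants. The kernels therefore add modulo $\equiv$. The inserted scales are multiplied by $\epsilon$, so the result is again graded.

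Start with one run of length $m$, one state and no levels. In each round, replace every run of length at least $R$. After $i$ rounds there are at most $(\Lambda+1)^i$ runs. By Lemma 2, their total length $\ell_i$ satisfies
$$\ell_{i+1}\le\ell_i-M^{-d}\left(\ell_i-R(\Lambda+1)^i\right).$$

Set $m_0(d)=4R(\Lambda+1)^{2M^d}$, and let $m\ge m_0(d)$. As long as $i<2M^d$ and $\ell_i>m/2$, a round reduces $\ell_i$ by at least $M^{-d}m/4$. So after $2M^d$ rounds, the runs have total length at most $m/2$.

The total number $\nu$ of inserted copies thus satisfies $m/2\le4d^2\nu\le m$. The system has $m+64d^2\nu\le17m$ coordinates and $d\nu\le m/(4d)$ levels. Its number of states is at least
$$(K/3)^\nu\ge(d/27)^{d^2\nu}\ge(d/27)^{m/8}.$$
Finally, $\log m_0(d)=\mathcal O(M^d\,dK\log M)$. The bounds $M^d=(33d)^{4d^2}$ and $K\le d^{d^2}$ give $\log\log m_0(d)=\mathcal O(d^2\log d)$. ∎

## Appendix C. Proofs of Theorems 1, 2 and 3

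Replacing $b$ by $b+aG\mathbf 1$ shifts the path of (3) by $a\mathbf 1$. We may also change $t$ by any invertible affine map. Part (c) of the next lemma follows the idea in [10] of making a path retrace itself.

**Lemma 3.** *Let all weight vectors be nondecreasing.*

*(a) If $w$ admits $N$ crossings, so do $\alpha w+\alpha_0\mathbf 1$ for $\alpha>0$, $\alpha_0\in\mathbb R$, and all vectors sufficiently close to $w$.*

*(b) If a consecutive block of $w$ admits $N$ crossings, so does $w$.*

*(c) If $w=(w^1,w^2)$ and the blocks admit $N_1$ and $N_2$ crossings, then $w$ admits $N_1N_2$ crossings.*

*Proof.* (a) The first claim follows from $J_{\alpha w+\alpha_0\mathbf 1}(\beta)=\alpha J_w(\beta)+\alpha_0\mathbf 1^\top\beta$. For the second, $J_w-J_{\tilde w}$ is $\|w-\tilde w\|$-Lipschitz and (3) is strongly convex. The solution at each $t$ is therefore continuous in $w$.

(b) On the open set $\max\beta^1<\min\beta^2$, we have
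$$J_{(w^1,w^2)}(\beta^1,\beta^2)=J_{w^1}(\beta^1)+J_{w^2}(\beta^2).$$
If a minimizer for the separated penalty lies in this set, it is a local, hence global, minimizer for $J_w$. The same holds for three blocks. Give the other blocks independent problems of the form (3). Shift their paths far below or above the given block on a compact interval containing its crossings.

(c) Let $F_t^1,F_t^2$ be the two objectives, with paths $\beta^1(t),\beta^2(t)$. Suppose $\beta_i^1-\beta_j^1$ alternates at $t_0<\dots<t_{N_1}$, and that the $N_2+1$ alternation points of the second path lie in $(-1,1)$. Choose a multiple $g(\beta)$ of $\beta_i-\beta_j$ such that $|g(\beta^1(t_l))|>1$ for all $l$. Consider
$$F_t^1(\beta)+\epsilon F^2_{g(\beta)}(\theta).$$
Its quadratic part is positive definite for small $\epsilon$. In the variables $(\beta,a\mathbf 1+\epsilon\theta)$, it has the form (3) with the separated penalty, up to a constant.

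At the minimizer, $\theta=\beta^2(g(\beta))$, and $\beta$ solves the first problem with its linear term changed by $\mathcal O(\epsilon\|\theta\|)$. Solutions of (3) are Lipschitz in the linear term. Hence $\beta\to\beta^1(t)$ uniformly on $[t_0,t_{N_1}]$ as $\epsilon\to0$. Fix a small $\epsilon$, and then take $a$ large enough to separate the blocks as in (b). Now $g(\beta)$ traverses $[-1,1]$ at least $N_1$ times, and each traversal gives $N_2$ crossings of the same pair in the second block. ∎

**Lemma 4.** *Let $\Psi$ be a convex, positively homogeneous penalty on $\mathbb R^p$ that equals $J_w$ on the positive orthant, with $w_p>0$. If $(w_1,\dots,w_{p-1})$ admits $N$ crossings, then there exist an invertible $X\in\mathbb R^{p\times p}$ and $y\in\mathbb R^p$ for which the path of $\frac12\|y-X\beta\|^2+\eta\Psi(\beta)$ has $N$ crossings.*

*Proof.* We may assume that the crossings of (3) occur for $t\in[1,2]$, and that its solution is positive there. For $\theta=(\beta,\theta_p)\in\mathbb R^p$, put $z=w_p\theta_p+b^\top\beta$ and consider
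$$\frac12\beta^\top G\beta+\frac\epsilon2z^2-t(c^\top\beta+2z)+\Psi(\theta).\tag{11}$$
On the open set where $0<\beta_i<\theta_p$ for all $i$, this is the objective of (3) plus $\frac\epsilon2z^2-(2t-1)z$. That sum is minimized by $\beta=\beta(t)$ and $z=(2t-1)/\epsilon$. For small $\epsilon$ and all $t\in[1,2]$, this point lies in the open set. By convexity, it minimizes (11).

The quadratic part of (11) is positive definite. So (11) can be written as $\frac12\|X\theta\|^2-t\,y^\top X\theta+\Psi(\theta)$ with $X$ invertible. By homogeneity, $\theta/t$ solves the regression problem at $\eta=1/t$. This rescaling preserves the crossings. ∎

*Proof of Theorems 1 and 2.* Take $m=\lfloor(p-1)/18\rfloor$ and $d=\lfloor(\log\log p)^{2/5}\rfloor$. Then $d^2\log d=o(\log\log p)$, so $m\ge m_0(d)$ for large $p$. By Propositions 1 and 2, for some $q\le18m\le p-1$, the vector $(1,\dots,q)$ admits at least
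$$\frac{(d/27)^{m/8}-1}{p^2}=(\log\log p)^{(1/360-o(1))p}\tag{12}$$
crossings. By Lemma 3(a) and (b), so does every increasing arithmetic progression of length $p-1$. Both penalties have such weights and $w_p>0$, so Lemma 4 applies. ∎

*Proof of Theorem 3.* Put $C_1=(2C)^{1/\kappa}$. By (12) and Lemma 3(b), we can fix $q$ such that $(1,\dots,q)$ admits at least $C_1^q$ crossings.

Consider windows of $q$ consecutive weights in the given interval. After increasing affine normalizations, they tend uniformly to $(1,\dots,q)$. For large $p$, Lemma 3(a) shows that each admits at least $C_1^q$ crossings. The interval contains $\lfloor(\kappa p-1)/q\rfloor$ disjoint adjacent windows that avoid index $p$. By Lemma 3(b) and (c), the first $p-1$ weights admit at least $C_1^{\kappa p-1-q}$ crossings, which exceeds $C^p$ for large $p$. Lemma 4 completes the proof. ∎
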